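# The Price of Learning Where to Perturb: Near-Optimal Two-Pass Adaptation under Unknown, Drifting Noise Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward-only test-time adaptation estimates a gradient in $\mathbb R^d$ from two loss evaluations per sample. The convergence theorem of SCOPE requires order $d\delta^{-4}$ batches to reach gradient norm $\delta$. Independent per-sample perturbations reduce this to $d\delta^{-4}$ samples, which is optimal for unstructured noise. We show that the dimension can be removed from the $\delta^{-4}$ term when the gradient noise lies in an unknown ellipsoid whose squared semi-axes have bounded sum. Our method learns its perturbation covariance from the same two forward passes that update the prompt. If the ellipsoid takes $S$ successive positions, or drifts by a comparable amount, the method needs $\widetilde O(\delta^{-4}+dS^{1/3}\delta^{-8/3})$ samples. In high dimension and for $S\lesssim\delta^{-2}$, we prove a lower bound that matches this rate up to logarithms, for every randomized algorithm that evaluates each sample twice.

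## 1 Introduction

A model deployed on inference-only hardware must adapt to new data from loss values alone. SCOPE (Anonymous, 2026) does so with two forward passes per batch. It gives each of the $B$ samples a coded combination of $K$ Gaussian directions and decodes the responses by least squares. Its convergence theorem, Proposition 2 of that paper, is governed by

$$V=\frac{B(dK+2)G^2}{K^2}\,\mathbb E\|C^\dagger\|_2^2,$$

where $G^2$ bounds the mean squared sample gradient and $C$ is the code matrix. Since $\|C\|_F^2=B$, we have $\|C^\dagger\|_2^2\ge K/B$, so $V>dG^2$ for every $K$.

A factor $B$ can be recovered by perturbing the samples independently (Tan et al., 2026). The factor $d$ cannot be removed under a second-moment assumption alone (Xia & Yuan, 2026). Anisotropic noise offers a way around this obstacle, because perturbations can be made short in the noisy directions. However, those directions are unknown, they may move as the prompt or the test domain changes, and each sample reveals only one scalar about them.

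We determine the cost of learning these directions. Our method, **L**earned **E**llipsoids for **A**daptive **P**erturbation (**LEAP**), updates a covariance matrix from the squared loss differences. The table counts the samples needed to reach gradient norm $\delta$ when the noise lies in one unknown ellipsoid and all scale parameters are fixed.

| Guarantee | Samples |
|---|---|
| SCOPE | $O(Bd\,\delta^{-4})$ |
| Isotropic per-sample perturbations | $O(d\,\delta^{-4})$ |
| LEAP (Corollary 1) | $\widetilde O(\delta^{-4}+d\,\delta^{-8/3})$ |
| Any two-pass method, large $d$ (Proposition 3) | $\widetilde\Omega(\delta^{-4}+d\,\delta^{-8/3})$ |

**Contributions.** **1)** We prove a convergence bound that adapts to an unknown and moving noise ellipsoid. It uses two passes per batch and allows batch-coupled objectives. **2)** We prove a nearly matching lower bound, which identifies $dS^{1/3}\delta^{-8/3}$ as the price of not knowing the geometry. **3)** For the lower bound, we show that finding a constant fraction of the quiet directions of a hidden rank-$k$ covariance takes about $dk^2$ adaptive scalar measurements.

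## 2 Related Work

### 2.1 Zeroth-Order Optimization

Ghadimi & Lan (2013) established the $O(d\delta^{-4})$ rate. Per-example perturbations appear in Flipout (Wen et al., 2018), and GRZO (Tan et al., 2026) proves the resulting $1/B$ variance reduction. We do not claim that factor as new. Choromanski et al. (2019) adapt perturbations to an estimated active subspace. Sholokhov & Rogozin (2026) reduce the dimension dependence by sampling from a fixed, supplied ellipsoid. Our bounds include the cost of finding and tracking the ellipsoid.

Zhang et al. (2026) proved a lower bound of order $d\delta^{-4}$ on balls, and Xia & Yuan (2026) proved one on the whole space, together with a noiseless $d\delta^{-2}$ bound. Both allow sample reuse, which we do not. Our hard objective shares with Xia & Yuan the combination of a hidden chain (Carmon et al., 2020) and a workspace holding one hidden direction per stage. Our surrogate experiment with a Gaussian posterior parallels that of Zhang et al. The new ingredient is noise of hidden low rank, which an algorithm could almost cancel if it knew the subspace.

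### 2.2 Learning a Sampling Distribution

Borsos et al. (2018) treat importance sampling as an online problem with bandit feedback. Bandit PCA (Kotłowski & Neu, 2019) learns a density matrix from scalar quadratic measurements. Our update is matrix exponentiated gradient (Tsuda et al., 2005) with fixed-share mixing (Herbster & Warmuth, 1998; Warmuth & Kuzmin, 2008). Its trace-normalized comparator is familiar from full-matrix AdaGrad (Duchi et al., 2011). We use a logarithmic feedback signal and convert its regret into a multiplicative variance bound.

## 3 Preliminary

**Two-Pass Adaptation.** Let $F:\mathbb R^d\to\mathbb R$ be $L$-smooth with $F(P_0)-\inf F\le\Delta$, and let $d\ge2$. We process $T$ batches of size $B\le d$ and write $N=BT$. The symbol $\mathbb E_t$ conditions on the history before batch $t$.

Sample $i$ of batch $t$ has a gradient contribution $g_{i,t}$, determined by the history and the batch. Evaluating the sample at $P_t\pm\epsilon v_{i,t}$, with $\|v_{i,t}\|\le d$, gives a scalar response $y_{i,t}$.

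**Assumption 1 (Responses).** *With $g_t=B^{-1}\sum_i g_{i,t}$,*

$$\mathbb E_tg_t=\nabla F(P_t),\quad \mathbb E_t\|g_t-\nabla F(P_t)\|^2\le\sigma_B^2,\quad y_{i,t}=v_{i,t}^\top g_{i,t}+r_{i,t},\quad \mathbb E_tr_{i,t}^2\le R^2\epsilon^2 .$$

For separable $L'$-smooth losses, the central difference satisfies the residual condition with $R=L'd^2/2$. For feature-statistic alignment, Eqs. 12 and 36 of SCOPE supply the responses and their first-order expansion. Our residual condition is a per-response counterpart of Eq. 16 there. Contributions may be dependent within a batch, and each residual may depend on all the perturbations.

**Noise Geometry.** We measure the size of an ellipsoid by the sum $s^2$ of its squared semi-axes.

**Assumption 2 (Unknown Moving Ellipsoid).** *There are $s>0$, $\nu\ge0$, $S\ge1$, and history-measurable matrices $H_t\succeq0$ of trace one, such that $\mathcal E_t=\{sH_t^{1/2}b:\|b\|\le1\}$ satisfies*

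$$\mathbb E_t\frac1B\sum_i\operatorname{dist}\big(g_{i,t}-\nabla F(P_t),\mathcal E_t\big)^2\le\nu^2,\qquad 1+\frac12\,\mathbb E\sum_{t=1}^{T-1}\|H_t-H_{t-1}\|_1\le S .$$

Here $\|\cdot\|_1$ is the trace norm. The algorithm receives $s$ and $S$, but no $H_t$. Three examples illustrate the assumption.

- Noise of norm at most $\sigma$ in an unknown $r$-dimensional subspace has $s^2=r\sigma^2$ and $\nu=0$. The subspace may change $S-1$ times at unknown moments.
- Noise whose coordinates in an unknown orthonormal basis are bounded by $\lambda_1,\dots,\lambda_d$ has $s=\sum_j\lambda_j$ and $\nu=0$.
- SCOPE's moment condition $\mathbb E_tB^{-1}\sum_i\|g_{i,t}\|^2\le G^2$ implies Assumption 2 with $\nu=G$ and any $s,S$.

Throughout, $c$ and $C$ denote positive absolute constants.

## 4 Methodology

This section gives the estimator, the covariance update, and the resulting guarantees. All proofs are in Appendix A.

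### 4.1 Ellipsoidal Parallel Exploration

**Shaping the Perturbations.** LEAP maintains a positive definite matrix $W_t$ of trace one, starting from $W_0=I/d$. It draws $z_{1,t},\dots,z_{B,t}$ independently and uniformly from the sphere of radius $\sqrt d$, and sets

$$A_t=(W_t+I/d)^{-1},\qquad v_{i,t}=A_t^{1/2}z_{i,t}. \tag{1}$$

Thus $A_t\preceq dI$, $\operatorname{tr}A_t^{-1}=2$ and $\|v_{i,t}\|\le d$.

**Updating the Prompt.** Multiplying by $A_t^{-1}$ undoes the shaping:

$$\widehat g_t=\frac1B\sum_i y_{i,t}A_t^{-1}v_{i,t},\qquad P_{t+1}=P_t-\eta\widehat g_t. \tag{2}$$

Apart from the residual, the second moment of summand $i$ is of order $q_{i,t}=g_{i,t}^\top A_tg_{i,t}$. If $W_t=H_t$ and $g_{i,t}\in\mathcal E_t$, then $q_{i,t}\le s^2$, with no factor $d$.

### 4.2 Tracking the Ellipsoid

**Logarithmic Feedback.** Define

$$\Lambda=S\log\big(ed(T+1)\big),\qquad \beta=\min\Big\{\frac1{2d^2},\sqrt{\frac{\Lambda}{d^3N}}\Big\},\qquad \tau=s^2(1+64\beta d^3).$$

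With $\varphi(y)=\log(1+y^2/\tau)$ and $Y_t=\sum_i\varphi(y_{i,t})(v_{i,t}v_{i,t}^\top-A_t)$, the update is

$$W_{t+1}=\frac{T}{T+1}\,\frac{\exp(\log W_t+\beta Y_t)}{\operatorname{tr}\exp(\log W_t+\beta Y_t)}+\frac{I}{d(T+1)}. \tag{3}$$

The logarithm gives the update exponential moments even when the gradients have only two moments.

**Proposition 1 (Variance Tracking).** *Under Assumptions 1 and 2, let $\bar q=N^{-1}\sum_{i,t}\mathbb Eq_{i,t}$ and $\mathcal D=N^{-1}\sum_{i,t}\mathbb E\operatorname{dist}(g_{i,t},\mathcal E_t)^2$. Then*

$$\bar q\le144s^2\Big(1+\sqrt{d^3\Lambda/N}\Big)+8d\,\mathcal D+16d^4R^2\epsilon^2 . \tag{4}$$

### 4.3 Overall Procedure and Guarantees

For each batch, LEAP draws the perturbations (1), runs the two forward passes, and applies (2) and (3).

**Proposition 2 (Convergence of LEAP).** *Under Assumptions 1 and 2, every $0<\eta\le B/(384Ld)$ gives*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(P_t)\|^2\le\frac{4\Delta}{\eta T}+CL\eta V_\star+4d^3R^2\epsilon^2, \tag{5}$$

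*where*

$$V_\star=\sigma_B^2+\frac{d\nu^2}{B}+\frac{s^2}{B}\Big(1+\sqrt{\frac{d^3\Lambda}{N}}\Big).$$

*Under Assumption 1 and SCOPE's moment condition, (5) also holds with $V_\star=dG^2/B$, for all $\eta\le1/(4L)$ and whatever values of $s,S$ are supplied.*

The term $\sigma_B^2$ is also paid by backpropagation. The last assertion shows that LEAP keeps the isotropic variance guarantee when the noise has no useful structure.

**Corollary 1 (Sample Complexity).** *Suppose also that the contributions within a batch are independent given the history. Put $X=L\Delta s^2/\delta^4$. If*

$$N\ge C\Big(\frac{dL\Delta}{\delta^2}+\frac{dL\Delta\nu^2}{\delta^4}+X+d\,(\Lambda X^2)^{1/3}\Big), \tag{6}$$

*then LEAP with $\eta=16\Delta/(\delta^2T)$ and $R\epsilon\le\delta/(4d^{3/2})$ satisfies $\mathbb E\|\nabla F(\widehat P)\|^2\le\delta^2$ at a uniformly chosen iterate $\widehat P$. It uses $2N/B$ batch forward passes.*

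**Optimality.** A *two-pass algorithm* handles the batches in order and evaluates each sample loss at most twice. It may randomize, choose each evaluation point anywhere in $\mathbb R^d$ using all earlier values, and output any point.

**Proposition 3 (Price of Unknown Geometry).** *Let $S$ be an integer with $1\le S\le cL\Delta/\delta^2$, and let*

$$N_\star=\frac{dL\Delta}{\delta^2}+\frac{dL\Delta\nu^2}{\delta^4}+X+d\Big(\frac{SX^2}{\log^2d}\Big)^{1/3}. \tag{7}$$

*Suppose $d\ge C(L\Delta/\delta^2)\log N_\star$. For every two-pass algorithm using at most $cN_\star$ samples, there is an instance on which $\|\nabla F(\widehat P)\|>\delta$ with probability at least $3/4$. The instance satisfies Assumptions 1 and 2 with some finite $R$. Its sample losses are separable and independent, and its ellipsoids are fixed in advance.*

Bounds (6) and (7) agree in every parameter, except for a logarithmic factor in the last term.

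## 5 Conclusion

Two forward passes suffice both to update a prompt and to track the geometry of its gradient noise. Tracking costs $\widetilde\Theta(dS^{1/3}X^{2/3})$ samples in the range of Proposition 3.

The results are theoretical, and we report no experiments. LEAP stores a $d\times d$ matrix and diagonalizes it at each batch, so it suits prompts rather than full models. Its guarantee also asks for a perturbation scale that is polynomially small in $d$. The lower bound does not address sample reuse or $S\gg L\Delta/\delta^2$.

# Appendix

## A Theoretical Analysis and Proofs

**Notation.** Unmarked matrix norms are operator norms, and $\langle\cdot,\cdot\rangle$ is the Euclidean or trace inner product. For symmetric matrices we use the Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$. We also use the following consequence of Lieb's theorem (Tropp, 2012). For fixed symmetric $M$ and independent bounded symmetric $M_i$,

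$$\mathbb E\operatorname{tr}\exp\Big(M+\sum_iM_i\Big)\le\operatorname{tr}\exp\Big(M+\sum_i\log\mathbb Ee^{M_i}\Big). \tag{8}$$

By induction on $t$, the assumptions give finite second moments for $P_t$ and $g_{i,t}$. All quantities that we absorb into a left-hand side are therefore finite.

### A.1 Analysis of the Covariance Update

**Lemma 1 (One Measurement).** *Fix $g$ and $0\prec A\preceq dI$. Let $v=A^{1/2}z$ with $z$ as in (1), and put $y=v^\top g$, $q=g^\top Ag$ and $Y=\varphi(y)(vv^\top-A)$. Then $\mathbb E[y^2zz^\top]\preceq3qI$, and*

$$\mathbb EY=\kappa\Big(\frac{Agg^\top A}{q}-\frac Ad\Big),\qquad \log\mathbb Ee^{\beta Y}\preceq\beta\,\mathbb EY+\frac{4\beta^2d^3q}{\tau}I, \tag{9}$$

*where $0\le\kappa\le2$, and $\kappa\ge1/2$ if $q\ge\tau$. When $g=0$, all terms are read as zero.*

*Proof.* We compute the mean by symmetry and then bound the exponential moment.

**Mean.** Let $u=A^{1/2}g/\sqrt q$ and $\rho=\langle z,u\rangle^2$, so that $y^2=q\rho$. The fourth moments of the sphere give

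$$\mathbb E[y^2zz^\top]=\frac{qd}{d+2}(I+2uu^\top)\preceq3qI.$$

The matrix $\mathbb E[\varphi(y)(zz^\top-I)]$ is traceless and invariant under orthogonal maps fixing $u$. It therefore equals $\kappa(uu^\top-I/d)$, with $\kappa=\frac d{d-1}\mathbb E[\varphi(y)(\rho-1)]$. This proves the first formula in (9).

The density of $\rho$ on $(0,d)$ is proportional to $\rho^{-1/2}(d-\rho)^{(d-3)/2}$. Integration by parts gives $\mathbb E[h(\rho)(\rho-1)]=\frac2d\mathbb E[h'(\rho)\rho(d-\rho)]$ for smooth $h$. Hence

$$\kappa=2\,\mathbb E'\frac{q\rho}{\tau+q\rho}\in[0,2],$$

where $\mathbb E'$ reweights by $(d-\rho)/(d-1)$. Under this law $\rho/d$ is $\mathrm{Beta}(\frac12,\frac{d+1}2)$, so $\mathbb E'\rho=\frac d{d+2}$ and $\mathbb E'\rho^2=\frac{3d^2}{(d+2)(d+4)}$. For $q\ge\tau$, Cauchy–Schwarz yields

$$\frac\kappa2\ge\mathbb E'\frac\rho{1+\rho}\ge\frac{(\mathbb E'\rho)^2}{\mathbb E'(\rho+\rho^2)}=\frac{d(d+4)}{4(d+1)(d+2)}\ge\frac14 .$$

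**Exponential Moment.** Since $\|vv^\top-A\|\le d^2$, we have $\beta\|Y\|\le\varphi/2$. Also $2\sinh(\varphi/2)\ge\varphi+\varphi^3/24\ge\varphi^2/\sqrt6$, so

$$\varphi^2e^{\varphi/2}\le\sqrt6(e^\varphi-1)=\sqrt6\,y^2/\tau.$$

Taylor's formula now gives

$$e^{\beta Y}\preceq I+\beta Y+\frac{\sqrt6\,\beta^2}{2\tau}\,y^2(vv^\top-A)^2 .$$

Next, $(vv^\top-A)^2\preceq dA^{1/2}(zz^\top-I)^2A^{1/2}$ and $(zz^\top-I)^2=(d-2)zz^\top+I$. Thus $\mathbb E[y^2(vv^\top-A)^2]\preceq3d^3qI$. The inequality $\log M\preceq M-I$ completes the proof. □

*Proof of Proposition 1.* We bound the cumulative gain of the matrices $H_t$ in update (3), and show that a large $q_{i,t}$ forces a large gain.

If $N<4d\Lambda$, then $d\le2\sqrt{d^3\Lambda/N}$, and (4) follows from $q_{i,t}\le2ds^2+2d\operatorname{dist}(g_{i,t},\mathcal E_t)^2$. We may therefore assume $\beta=\sqrt{\Lambda/(d^3N)}$.

**Tracking Inequality.** Let $Z_t=\operatorname{tr}\exp(\log W_t+\beta Y_t)$. Operator monotonicity of the logarithm gives

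$$\beta Y_t\preceq\log W_{t+1}-\log W_t+(\log Z_t+1/T)I .$$

The spectrum of $\log W_t$ lies in $[-\log(d(T+1)),0]$. Pair the inequality with $H_t$ and sum by parts. Since each $H_t-H_{t-1}$ is traceless, Assumption 2 gives

$$\beta\sum_t\mathbb E\langle H_t,Y_t\rangle\le\Lambda+\sum_t\mathbb E\log Z_t . \tag{10}$$

**Control of the Normalizer.** Define $Y_t^0$ as $Y_t$ with all residuals set to zero. Since $|\varphi'|\le\tau^{-1/2}$,

$$2\|Y_t-Y_t^0\|\le\sum_i\frac{2d^2|r_{i,t}|}{\sqrt\tau}\le\sum_i\Big(1+\frac{d^4r_{i,t}^2}{\tau}\Big). \tag{11}$$

Condition on the history and the batch, so that the summands of $Y_t^0$ are independent. Put

$$M_t=\sum_i\kappa_{i,t}A_tg_{i,t}g_{i,t}^\top A_t/q_{i,t}.$$

Lemma 1 gives $M_t-2BI\preceq\mathbb EY_t^0\preceq M_t$. Moreover $\beta\|M_t\|\le2\beta dB\le1$, and $W_t\preceq A_t^{-1}$ implies $\langle W_t,M_t\rangle\le2B$. By Golden–Thompson,

$$\operatorname{tr}\exp(\log W_t+\beta M_t)\le\langle W_t,I+2\beta M_t\rangle\le1+4\beta B .$$

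The function $\log\operatorname{tr}\exp$ is monotone and 1-Lipschitz in operator norm. Jensen's inequality, (8) and (9) therefore give

$$\mathbb E\log Z_t\le4\beta B+\frac{4\beta^2d^3}\tau\sum_i\mathbb Eq_{i,t}+\beta\,\mathbb E\|Y_t-Y_t^0\| .$$

Combining this with (10) and (11), we obtain

$$\frac1N\sum_t\mathbb E\langle H_t,M_t\rangle\le\frac{\Lambda}{\beta N}+7+\frac{4\beta d^3}\tau\bar q+\frac{d^4R^2\epsilon^2}\tau . \tag{12}$$

**From Gain to Variance.** Drop the indices, and let $m=\operatorname{dist}(g,\mathcal E)$. Splitting $g$ into its nearest point in $\mathcal E$ and a remainder gives

$$q=\langle Ag,g\rangle\le s\sqrt{g^\top AHAg}+m\sqrt{dq}.$$

If $q\ge4dm^2$, this implies $q^2\le4s^2g^\top AHAg$. If also $q\ge\tau$, then $\kappa\ge1/2$. In all cases,

$$q\le\tau+4dm^2+8s^2\kappa\,g^\top AHAg/q .$$

Average this inequality and apply (12). The coefficient of $\bar q$ on the right is $32s^2\beta d^3/\tau\le1/2$, so that term can be absorbed. Finally $\tau\ge s^2$ and $\beta d^3=\Lambda/(\beta N)=\sqrt{d^3\Lambda/N}$, which gives (4). □

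### A.2 Convergence Analysis

*Proof of Proposition 2.* We insert Proposition 1 into the usual descent argument.

**Estimator Moments.** Write $\widehat g_t=\widetilde g_t+e_t$, where $e_t$ collects the residuals. Given the history and the batch, the summands of $\widetilde g_t$ are independent and its mean is $g_t$. Lemma 1 and $\operatorname{tr}A_t^{-1}=2$ give

$$\mathbb E_t\|\widetilde g_t\|^2\le\|\nabla F(P_t)\|^2+\sigma_B^2+\frac6{B^2}\sum_i\mathbb E_tq_{i,t}.$$

Since $\|A_t^{-1}v_{i,t}\|^2\le2d$, we also have $\mathbb E_t\|e_t\|^2\le2dR^2\epsilon^2$.

**Summing the Descent Inequality.** Smoothness and Young's inequality yield

$$\mathbb E_tF(P_{t+1})\le F(P_t)-\tfrac34\eta\|\nabla F(P_t)\|^2+L\eta^2\mathbb E_t\|\widetilde g_t\|^2+(\eta+L\eta^2)\mathbb E_t\|e_t\|^2 .$$

Let $\mathcal G$ be the left side of (5). For $L\eta\le1/4$, summation gives

$$\mathcal G\le\frac{2\Delta}{\eta T}+2L\eta\Big(\sigma_B^2+\frac{6\bar q}B\Big)+5dR^2\epsilon^2 . \tag{13}$$

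Under SCOPE's moment condition, $\bar q\le dG^2$ and we may take $\sigma_B=G$. This proves the last assertion.

In general, substitute (4) with $\mathcal D\le2\mathcal G+2\nu^2$. The coefficient of $\mathcal G$ on the right is $192L\eta d/B\le1/2$. Absorbing this term and using $d^3+10d\le4d^3$ proves (5). □

*Proof of Corollary 1.* Independence allows $\sigma_B^2=2(s^2+\nu^2)/B$. The first term of (6) makes $\eta$ admissible. The first and last terms of (5) are at most $\delta^2/4$ each. The middle term is at most

$$\frac{C\delta^2}{N}\Big(\frac{dL\Delta\nu^2}{\delta^4}+X+X\sqrt{\frac{d^3\Lambda}N}\Big),$$

which is at most $\delta^2/2$ when the constant in (6) is large enough. □

**Continual Streams.** The proofs also apply to a deterministic sequence of $L$-smooth objectives $F_t$, with $\nabla F_t(P_t)$ in place of $\nabla F(P_t)$. Only the telescoping step changes, and $\Delta$ becomes $F_0(P_0)-\inf F_{T-1}+\sum_{t=1}^{T-1}\sup(F_t-F_{t-1})$.

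### A.3 Difficulty of Finding Quiet Directions

For $J\succeq0$, define $\Phi(J)=\operatorname{tr}[J(I+J)^{-1}]$. This function is monotone, and $\Phi(J)\le\min\{\operatorname{tr}J,\operatorname{rank}J\}$. It is also subadditive, because $(I+J+J')^{-1}$ lies below both $(I+J)^{-1}$ and $(I+J')^{-1}$.

Consider the following experiment. Time is divided in advance into at most $D$ *epochs* of at most $N_0$ steps, where $D\ge2$. Each epoch is divided in advance into *cells* of at most $\ell$ steps. Epoch $p$ has its own independent standard Gaussian matrix $U_p\in\mathbb R^{D\times k}$.

At step $t$ of epoch $p$, a learner chooses a unit vector $v_t$ from its past observations and independent side information. It observes

$$y_t\sim\mathcal N(0,\sigma_t^2),\qquad \sigma_t^2=\|U_p^\top v_t\|^2/k+1/D .$$

For a cell $\mathcal I$, put $J_{\mathcal I}=\sum_{t\in\mathcal I}v_tv_t^\top/\sigma_t^2$.

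**Lemma 2 (Quiet Directions).** *For every learner and every $\mu\ge\ell/D$,*

$$\mathbb E\max_{\mathcal I}\Phi(J_{\mathcal I}/\mu)\le C\Big(\frac\ell\mu+\frac{\sqrt{N_0D}\,\log D}{k}\Big). \tag{14}$$

*Proof.* We make $J_{\mathcal I}$ observable up to constants and then integrate by parts under the prior, as in the van Trees inequality (Gill & Levit, 1995). Condition on the side information throughout.

**An Observable Proxy.** Append $\log\widehat\sigma_t^2=\log\sigma_t^2+e_t$ to the transcript, where the $e_t$ are independent with density proportional to $\cos^4(\pi e/2)$ on $[-1,1]$. The learner ignores these values. Define $\widehat J$ using $\widehat\sigma_t$ in place of $\sigma_t$, and note that $\widehat\sigma_t^2/\sigma_t^2\in[1/3,3]$.

Let $\mathcal I_*$ maximize $\Phi(\widehat J_{\mathcal I}/\mu)$, and let $p_*$ be its epoch. Set

$$\lambda=\frac{\mu N_0}\ell,\qquad J=\widehat J_{\text{epoch }p_*}+\frac{N_0}\ell\widehat J_{\mathcal I_*},\qquad \Pi=J(J+\lambda I)^{-1}.$$

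These are functions of the transcript, and

$$\max_{\mathcal I}\Phi(J_{\mathcal I}/\mu)\le3\operatorname{tr}\Pi,\qquad \|J^{1/2}U_{p_*}\|_F^2\le6kN_0 . \tag{15}$$

**Size of the Score.** The gradient of the transcript log-likelihood with respect to $U_p$ is $\Xi_p=\sum_{t\in\text{epoch }p}\varsigma_tG_t$, where

$$G_t=\frac{2v_tv_t^\top U_p}{k\sigma_t^2},\qquad \varsigma_t=\frac12\Big(\frac{y_t^2}{\sigma_t^2}-1\Big)+2\pi\tan\frac{\pi e_t}2 .$$

Each $\varsigma_t$ is independent of the past and of all the $U_p$. Their common law is centered and has a finite fourth moment.

Within an epoch, let $Q_t=\lambda I+\sum_{t'\le t}v_{t'}v_{t'}^\top/\sigma_{t'}^2$, and let $Q_{(p)}$ be its final value. Given the matrices $U_p$, both $Q_t$ and $G_t$ are predictable. The standard determinant bound (see Abbasi-Yadkori et al., 2011) gives

$$\|Q_t^{-1/2}G_t\|_F^2\le\frac4k\,\frac{v_t^\top Q_t^{-1}v_t}{\sigma_t^2}\le\frac4k\min\Big\{1,\log\frac{\det Q_t}{\det Q_{t-1}}\Big\}.$$

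Because $\sigma_t^2\ge1/D$ and $N_0/\lambda\le D$, these quantities sum to at most $(4D/k)\log(1+D)$ over the epoch.

The process $M_t=Q_t^{-1/2}\sum_{t'\le t}\varsigma_{t'}G_{t'}$ evolves by the predictable contraction $Q_t^{-1/2}Q_{t-1}^{1/2}$, followed by the centered increment $\varsigma_tQ_t^{-1/2}G_t$. Truncate $\varsigma_t$ at $\sqrt D$ and recenter. This gives $\varsigma_t=\varsigma_t'+\varsigma_t''$ with both parts centered, $|\varsigma_t'|\le2\sqrt D$, $\mathbb E\varsigma_t'^2\le C$ and $\mathbb E\varsigma_t''^2\le C/D$. Split $M=M'+M''$ accordingly.

At the end of an epoch, $\mathbb E\|M''\|_F^2\le C(\log D)/k$. For $M'$ we use the argument of Pinelis (1994). The Hessian of $\cosh\|x\|$ is at most $\cosh\|x\|\,I$, so Taylor's formula gives, for centered $Y$ with $\|Y\|\le1$,

$$\mathbb E\cosh\|x+Y\|\le(1+\mathbb E\|Y\|^2)\cosh\|x\|.$$

With $\varrho=\frac14\sqrt{k/D}$, the centered increments of $\varrho M'$ have Frobenius norm at most one, and their conditional variances sum to at most $C\log D$. Hence $\mathbb E\cosh(\varrho\|M'\|_F)\le D^C$. Since there are at most $D$ epochs, the two estimates give

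$$\mathbb E\max_p\|Q_{(p)}^{-1/2}\Xi_p\|_F\le C\sqrt{D/k}\,\log D . \tag{16}$$

**Integration by Parts.** For a fixed transcript, the likelihood $\mathcal L$ is a bounded $C^1$ function of the matrices $U_p$, with bounded gradient. Apply Gaussian integration by parts to the field $U_{p_*}\mapsto\mathcal L\,\Pi U_{p_*}$, and then integrate over transcripts. This gives

$$k\,\mathbb E\operatorname{tr}\Pi=\mathbb E\langle U_{p_*},\Pi U_{p_*}\rangle-\mathbb E\langle\Pi U_{p_*},\Xi_{p_*}\rangle .$$

By (15) and $\Pi\preceq J/\lambda$, the first term is at most $6k\ell/\mu$. Since $J+\lambda I\succeq Q_{(p_*)}/3$,

$$|\langle\Pi U_{p_*},\Xi_{p_*}\rangle|\le\|J^{1/2}U_{p_*}\|_F\,\|(J+\lambda I)^{-1/2}\Xi_{p_*}\|_F\le\sqrt{18kN_0}\,\max_p\|Q_{(p)}^{-1/2}\Xi_p\|_F .$$

Now (15) and (16) prove (14). □

### A.4 Construction of the Hard Objective

Let $D=\lfloor d/2\rfloor$ and $m=\lfloor d/(2n)\rfloor$. Write $x=(x_0,x_1,\dots,x_n)$, with $z=x_0\in\mathbb R^D$ and $x_j\in\mathbb R^m$ for $j\ge1$. Leftover coordinates are ignored. The objective has *keys* $u_1,\dots,u_n\in\mathbb R^D$ and unit vectors $w_1,\dots,w_n\in\mathbb R^m$. Finding $u_j$ exposes $w_j$, which in turn exposes $u_{j+1}$.

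Fix three smooth functions.

- The cutoff $\chi$ takes values in $[0,1]$, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$.
- The gate $\alpha$ is nondecreasing, vanishes on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$.
- The reward $\psi$ is nondecreasing, vanishes on $(-\infty,1/8]$, is constant on $[1,\infty)$, and has $\psi'\ge1$ on $[1/4,1/2]$.

With $\alpha_0=1$ and $\alpha_{n+1}=0$, define for $1\le j\le n$

$$a_j=\chi(\|x_j\|)\langle w_j,x_j\rangle,\qquad b_j=\chi(\|z\|)\langle u_j,z\rangle,\qquad \alpha_j=\alpha(a_j),$$

$$\gamma_j=\alpha_{j-1}(1-\alpha_j),\qquad \omega_j=\frac{\gamma_j^2}{1+\|\gamma\|^2},\qquad h_j=\omega_j\,\chi(\|z\|).$$

The objective is

$$F(x)=K_2\sum_{j=0}^n(\|x_j\|-1)_+^2-\sum_{j=1}^n\Big[K_1\psi(a_j)+\alpha_{j+1}a_j+\omega_j\big(b_j+\alpha(b_j)(a_j+3)\big)\Big]. \tag{17}$$

We call the first sum the confinement.

**Lemma 3 (Geometry of the Chain).** *There are absolute constants $K_1,K_2,C_0$ such that the following holds whenever all $\|u_j\|\in[0.9,1.1]$. The function $F$ is $C_0$-smooth, $F(0)-\inf F\le C_0n$, and $\|\nabla\sum_j\zeta_jh_j\|\le C_0\|\zeta\|_\infty$ for all $\zeta\in\mathbb R^n$. Moreover, $\|\nabla F(x)\|\le1/4$ implies $a_n>1/2$.*

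*Proof.* We bound the derivatives first and then exclude early stationary points.

**Regularity.** Differentiate along a unit direction $(\dot x_0,\dots,\dot x_n)$. Each $a_j$ is bounded, with first and second derivatives $O(\|\dot x_j\|)$ and $O(\|\dot x_j\|^2)$. Each $b_j$ and its first two derivatives are $O(1)$.

It follows that the first two derivatives of the vector $\gamma$ are bounded in $\ell_2$. The same holds for $\gamma/\sqrt{1+\|\gamma\|^2}$, which has norm at most one. Its entrywise square $\omega$ is therefore bounded in $\ell_1$ together with its first two derivatives.

This controls $\sum_j\zeta_jh_j$ and the $\omega$-weighted sum in (17). The other bracketed terms have total second derivative $O(K_1\sum_j\|\dot x_j\|^2)$, and the confinement is $2K_2$-smooth. Each bracket is bounded and $F(0)=0$, which gives the gap.

**Choice of Constants.** Let $\kappa_j$ be the partial derivative of the bracketed sum with respect to $a_j$. The bounds above give $\kappa_j=K_1\psi'(a_j)+O(1)$. Choose $K_1$ so that $\kappa_j\ge1$ whenever $a_j\in[1/4,1/2]$. Every block gradient of the bracketed sum is $O(K_1)$. We can thus choose $K_2$ so that $\|\nabla F\|>1$ whenever some block has norm at least $2$.

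**Stationary Points.** We use one elementary fact:

$$\|w\|\ge0.9,\quad \langle w,y\rangle\le\tfrac12,\quad \kappa\ge\tfrac12\quad\Longrightarrow\quad\big\|K_2\nabla(\|y\|-1)_+^2-\kappa w\big\|>\tfrac14 . \tag{18}$$

For $\|y\|\le1$ this is immediate. Otherwise the confinement gradient lies on the ray through $y$, whose angle with $w$ has cosine at most $5/9$. The distance from $\kappa w$ to that ray is at least $0.45\sqrt{56}/9>1/4$.

Suppose $\|\nabla F(x)\|\le1/4$. All blocks have norm below $2$, so all cutoffs are locally one. By (18), no $a_j$ lies in $[1/4,1/2]$. Hence every $\alpha_j$ is locally constant with value $0$ or $1$, and

$$\kappa_j=K_1\psi'(a_j)+\alpha_{j+1}+\omega_j\alpha(b_j).$$

By (18) again, $\alpha_j=0$ forces $\alpha_{j+1}=0$.

Assume $\alpha_n=0$, and let $j$ be the first index with $\alpha_j=0$. Then $\omega_j=1/2$ and all other weights vanish. If $b_j\le1/2$, apply (18) to the block $z$, with $w=u_j$ and $\kappa=\frac12(1+\alpha'(b_j)(a_j+3))$. If $b_j>1/2$, then $\kappa_j\ge1/2$, and (18) applies to the block $x_j$. Both cases are contradictions, so $a_n>1/2$. □

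### A.5 Proof of the Lower Bound

*Proof of Proposition 3.* We add noise to (17), reduce each pair of evaluations to two linear measurements of one key, and apply Lemma 2.

**Normalization.** Take $n=\lfloor L\Delta/(16C_0^2\delta^2)\rfloor$ and $P_0=0$. With $b=4C_0\delta/L$, the rescaling $F\mapsto4\delta bF(\cdot/b)$ gives smoothness $L$, gap at most $\Delta$, and threshold $\delta$. We may therefore work with (17), threshold $1/4$, and noise parameters $\bar s=s/(4\delta)$ and $\bar\nu=\nu/(4\delta)$. The hypotheses give $S\le n\le D$, $n\bar s^2\asymp X$, and $m\ge C\log N_\star$ with $C$ as large as needed.

Draw all $u_j\sim\mathcal N(0,I/D)$ and uniform unit vectors $w_j$ independently. The algorithm is allowed $N=n\ell$ samples, with $\ell$ specified below.

**Sample Losses.** Let $\rho(z)=\chi(d^{-1}\log(1+\|z\|^2))\,z$. This map is bounded and equals $z$ for $\|z\|\le3$. A sample loss is

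$$f(x)=F(x)+\theta\Big(\langle\xi,\rho(z)\rangle+\sum_j\zeta_jh_j(x)\Big)+o .$$

Here $\xi$, $\zeta\sim\mathcal N(0,I_n)$ and $o\sim\mathrm{Unif}[-\Omega,\Omega]$ are independent and fresh for each sample. By Lemma 3, the gradient noise is $\theta\xi$ times a number in $[0,1]$, plus a vector of norm at most $C\theta(\|\xi\|/d+\|\zeta\|_\infty)$.

Put $\mu=D\theta^2$. Let $c'$ be a small and $K_3$ a large absolute constant. We distinguish two cases.

*Case I: one of the first three terms of (7) is largest.* Take

$$\xi\sim\mathcal N(0,I_D),\qquad \theta=c\max\{\bar\nu/\sqrt d,\ \bar s/d\},\qquad \ell=\lfloor c'D\max\{1,\mu\}\rfloor .$$

Then $N\asymp N_\star$. Truncate the noise by conditioning on $\|\xi\|\le2\sqrt d$ and $\|\zeta\|_\infty\le\sqrt d$. The gradient noise then has norm at most $\max\{\bar\nu,\bar s/\sqrt d\}$, so Assumption 2 holds with $H_t=I/d$.

*Case II: the last term is largest.* Comparing it with the first and third terms gives $X\ge S\log d$ and $N_\star\le4d^4$. Take

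$$k=\Big\lceil K_3\Big(\frac{X\log^2d}S\Big)^{1/3}\Big\rceil\ge K_3\log d,\qquad \theta^2=\frac{c\bar s^2}{kd},\qquad \ell=\lfloor c'D\mu\rfloor .$$

Here $D\mu\asymp N_\star/n\gtrsim d$, so the floor is harmless and $N\asymp N_\star$. Divide the stream into at most $S$ epochs of $N_0=B\lceil N/(BS)\rceil$ samples, the last possibly shorter. Then

$$\ell\le N_0\le\frac{CdX}{kS}+d\le\frac{Cdk^2}{K_3^2\log^2d}. \tag{19}$$

In epoch $p$, let $\xi=U_p\xi'/\sqrt k+\xi''/\sqrt D$. The matrices $U_p$ are as in Lemma 2, and $\xi',\xi''$ are fresh standard Gaussian vectors. Truncate by conditioning on $\|\xi'\|\le C\sqrt k$, $\|\zeta\|_\infty\le C\sqrt k$ and $\|\xi''\|\le2\sqrt d$.

If $\|U_p\|_F^2\le4Dk$, the gradient noise lies in $C\theta(U_p\mathbb B^k+\sqrt k\,\mathbb B^d)$, where $\mathbb B$ denotes a unit ball and $U_p$ is padded with zero rows. This set is contained in the ellipsoid $C\theta(U_pU_p^\top+kI_d)^{1/2}\mathbb B^d$. Its squared semi-axes sum to at most $C\theta^2kd\le\bar s^2$. There are at most $S-1$ changes, so Assumption 2 holds.

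Call an instance *valid* if all $\|u_j\|\in[0.9,1.1]$ and, in Case II, all $\|U_p\|_F^2\le4Dk$. An instance is valid with probability at least $0.99$. The truncations are symmetric, so $\mathbb Ef=F$. On a valid instance the truncated losses are uniformly smooth, so Assumption 1 holds.

**Reduction to Differences.** We may assume that every sample is evaluated exactly twice. On valid instances, $f-o$ differs from the known confinement by a uniformly bounded function. Take $\Omega$ large. At a total variation cost of $0.01$ over the whole run, we may replace each first value by the confinement plus an independent uniform variable. The second value is then the first plus the true difference.

Only the differences now carry information. Index them by $t=1,\dots,N$ in the order received. Each uses noise on which nothing earlier depends.

We next remove the truncation. Gaussian tail bounds show that this costs at most $0.01$, using $d\ge C\log N_\star$ and, in Case II, $k\ge\log d$ and $N_\star\le4d^4$. We analyze the resulting experiment under the unconditioned prior.

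**A Surrogate Experiment.** Divide the $N$ differences into $n$ consecutive stages of length $\ell$. Call a point *safe in stage $j$* if $b_j\le1/4$ and $a_i\le1/8$ for all $i\ge j$. At such a point $h_i=0$ for $i>j$, and

$$F(x)=F^{(j)}(x)-h_j(x)\langle u_j,z\rangle . \tag{20}$$

Here $F^{(j)}$ and $h_1,\dots,h_j$ are given by formulas involving only $(u_i,w_i)_{i<j}$. They are obtained by setting $\alpha(b_j)=0$ and $a_i=0$ for $i\ge j$.

The surrogate answers every pair in stage $j$ using these formulas, whether or not the points are safe. Run on the same randomness, it agrees with the true experiment until the first unsafe pair.

Consider a pair $x,x'$, labeled so that $\|\rho(z')\|\le\|\rho(z)\|$. Let $h,h'\in[0,1]$ be the surrogate values of $h_j$ at these points. Write $\rho(z)-\rho(z')=rv_t$, with $r\ge0$ and $\|v_t\|=1$. Set $\bar z_t=\rho(z')$ if this vector has norm at most $3$. Otherwise $h=h'=0$, and we set $\bar z_t=0$. In both cases

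$$hz-h'z'=rhv_t+(h-h')\bar z_t .$$

The surrogate difference is therefore determined by the two points, the earlier $(u_i,w_i)$, the variables $(\zeta_i)_{i<j}$, and the two measurements

$$h\langle u_j,v_t\rangle-\theta\langle\xi,v_t\rangle,\qquad \langle u_j,\bar z_t\rangle-\theta\zeta_j . \tag{21}$$

**Information per Stage.** Let $\sigma_t^2$ be the variance of $\langle\xi,v_t\rangle$ given the past and the $U_p$. Define

$$\phi_j=\Phi\Big(\frac1\mu\sum_{t\in\text{stage }j}\Big[\frac{v_tv_t^\top}{\sigma_t^2}+\bar z_t\bar z_t^\top\Big]\Big),\qquad c_1=10^{-4}.$$

We claim that $\max_j\phi_j\le c_1D$ with probability at least $0.99$.

In Case I, $\sigma_t=1$ and $\phi_j\le\min\{2\ell,10\ell/\mu\}\le10c'D$, which suffices.

In Case II, treat the keys, the $w_j$, all $\zeta$, the substitute offsets and the algorithm's seed as side information. The surrogate then depends on the $U_p$ only through the values $\langle\xi,v_t\rangle$. Lemma 2 applies, with cells the intersections of stages and epochs. Each stage meets at most two epochs. Subadditivity of $\Phi$, (14) and (19) give

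$$\mathbb E\max_j\phi_j\le C(c'+1/K_3)D .$$

Markov's inequality proves the claim for suitable $c'$ and $K_3$.

**Safety of All Queries.** In stage $j$, condition on the $U_p$, the seed and offsets, the earlier $(u_i,w_i)$, and all observations so far, including (21). At the start of the stage, $\sqrt D\,u_j$ is standard Gaussian. The measurements (21) are linear with independent Gaussian noise. Its posterior is therefore $\mathcal N(\bar u,\Gamma)$, with $\Gamma\preceq I$ and $\operatorname{tr}(I-\Gamma)\le\phi_j$.

The posterior expectation of $2^{-D/2}\exp(D\|u_j\|^2/4)$ is a nonnegative martingale of mean one. It equals

$$\det(2I-\Gamma)^{-1/2}\exp\Big(\tfrac14\bar u^\top(I-\Gamma/2)^{-1}\bar u\Big)\ \ge\ \exp\Big(\tfrac14\|\bar u\|^2-\tfrac12\operatorname{tr}(I-\Gamma)\Big).$$

By the maximal inequality, it stays below $e^{c_1D}$ in all stages, except with probability $ne^{-c_1D}$. When this holds and $\max_j\phi_j\le c_1D$, we have $\|\bar u\|^2\le6c_1D\le D/24^2$ throughout.

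At any step where $\|\bar u\|^2\le D/24^2$, the value $b_j$ at either query point is conditionally Gaussian, with mean at most $1/8$ and variance at most $9/D$. It exceeds $1/4$ with probability at most $e^{-cD}$.

For $i\ge j$, the vector $w_i$ is independent of the surrogate history. Concentration on the sphere gives $a_i\le1/8$ except with probability $e^{-cm}$. The same bound applies to $a_n$ at the output, because the surrogate never uses $w_n$. These exceptional probabilities sum to at most $CNne^{-cm}\le0.01$.

**Conclusion.** With probability at least $0.98$, all pairs are safe and the output has $a_n\le1/8$. On a valid instance, Lemma 3 then gives $\|\nabla F(\widehat P)\|>1/4$. After accounting for validity and the two total variation errors, the algorithm fails on a valid instance with probability at least $0.95$ under the prior. Some fixed valid instance therefore has failure probability at least $3/4$. Since $N\asymp N_\star$, undoing the normalization completes the proof. □
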